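# Standard Errors for Nonlinear and Interactive Fixed-Effect Estimators under Two-Way Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a distribution theory for general fixed-effect M-estimators in two-way clustered panels with serially correlated time effects. The effects may be additive or interactive, the criterion may be nonconvex and nonsmooth, and the model may be misspecified. Poisson, logit, probit, quantile and factor-augmented regressions are special cases. When the clustering is nondegenerate, coefficients and average effects are asymptotically normal and free of incidental parameter bias, with no restriction on the relative size of $N$ and $T$. A simple Student $t$-test is then asymptotically exact. For smooth criteria and comparable $N$ and $T$, we also construct a two-way standard error that adapts to the unknown rate of convergence. With a jackknife, it gives one $t$-ratio that is standard normal under correct specification, under nondegenerate clustering, and along the sequences between them.

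## 1 Introduction

Applied work with panels often combines two devices. Effects for firms $i=1,\dots,N$ and periods $t=1,\dots,T$ are entered in a logit, Poisson, quantile or factor model, and standard errors are then clustered by firm and by period. The theories behind these devices rest on conflicting assumptions.

The large-$(N,T)$ theory of fixed effects assumes that the score has mean zero given the latent firm and time variables. See Bai (2009), Fernández-Val and Weidner (2016), Chen, Fernández-Val and Weidner (2021), and, for quantiles, Chiang, Galvao, Wei and Wu (2026). Coefficients then converge at rate $\sqrt{NT}$, with a bias of order $1/N+1/T$. This assumption says that the fitted effects have absorbed the very dependence that motivates two-way clustering.

The theory of two-way clustering, which began with Cameron, Gelbach and Miller (2011) and Thompson (2011), leaves that dependence unspecified. It works with
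$$D_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it}),\tag{1.1}$$
where $f$ is unknown (Davezies, D'Haultfœuille and Guyonvarch, 2021; Menzel, 2021). Chiang, Hansen and Sasaki (2022), henceforth CHS, let $\gamma_t$ be serially correlated. Chen and Vogelsang (2024) refine their approximation, and Hounyo and Lin (2026) study its degenerate cases. CHS also point out that fixed effects do not remove the need to cluster. They treat the linear additive model, where the effects can be differenced away.

This article gives a theory for models where they cannot. We study the minimizer of a general loss over a common parameter, $N$ firm effects and $T$ time effects, with data generated by (1.1). Write $n=\min\{N,T\}$. There are three main results.

1. The estimator is asymptotically linear around a population value. Under nondegenerate clustering it is normal at rate $\sqrt n$, without bias, however $N$ and $T$ diverge (Theorem 1).
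2. In the same generality, re-estimating on a few subpanels gives an asymptotically exact test that needs no derivatives, densities or bandwidths (Theorem 2).
3. For smooth losses and comparable $N$ and $T$, the CHS formula applied to a suitable score is ratio-consistent, and a jackknifed $t$-ratio is standard normal at rates ranging from $\sqrt n$ to $\sqrt{NT}$ (Theorems 3 and 4). The researcher need not know which of the two theories applies.

These results play for two-way fixed effects the role that White (1982) plays for a fixed number of parameters.

The closest earlier work concerns particular models. Galvao and Kato (2014) and Juodis (2021) study misspecified linear regressions with one-way and two-way additive effects. Chiang, Galvao and Wei (2026) show that common shocks slow the rate and attenuate the bias in quantile regression with firm effects only, provided $(\log N)^2/T\to0$. Fernández-Val and Weidner (2016) note the slower rate for average effects in correctly specified models. Juodis and Weidner (2026) characterize probability limits of linear factor-augmented estimators under heterogeneous effects. Freeman and Kristensen (2026) retain the $\sqrt{NT}$ rate in a linear model with a constant slope by estimating the heterogeneity nonparametrically. We know of no earlier distribution theory for general nonlinear or interactive two-way effects under (1.1).

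The main difficulty is that the population problem is a minimization over functions of $\alpha$ and $\gamma$, while the estimator chooses $N+T$ free vectors. The sample problem need not be convex, and $f$ is merely measurable. We transfer global identification to the sample by an argument adapted from graph limit theory (Frieze and Kannan, 1999; Borgs et al., 2012). We transfer curvature by a spectral argument in the spirit of Koltchinskii and Giné (2000). We then show that badly estimated effects can be reset to their population values at negligible cost. This avoids proving uniform consistency of the effects, and with it any condition on $N/T$.

Section 2 describes the methods. Section 3 contains the theory. Section 4 verifies the assumptions for standard models, and Section 5 discusses limitations. Proofs and technical lemmas are in the appendix.

## 2 Fixed Effects under Two-Way Dependence

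### 2.1 Estimation

Let $\ell(D,\vartheta)$ be a loss, where $\vartheta=(\beta,\xi,\eta)\in\mathbb R^k\times\mathbb R^p\times\mathbb R^q$. Let $\Theta$ be a product of three compact sets. A *configuration* is $\theta=(\beta,\xi_1,\dots,\xi_N,\eta_1,\dots,\eta_T)$. It lies in $\Theta$ if every $\theta_{it}=(\beta,\xi_i,\eta_t)$ does. Write $\bar E=(NT)^{-1}\sum_i\sum_t$. The estimator $\hat\theta$ is a measurable minimizer in $\Theta$ of
$$\hat Q(\theta)=\bar E\,\ell(D_{it},\theta_{it}).$$
The leading examples are index models with $\xi=(\xi^a,\lambda)$ and $\eta=(\eta^a,\phi)$:
$$\ell(D,\vartheta)=\varrho(Y,X'\beta+\pi),\qquad \pi=\xi^a+\eta^a+\lambda'\phi,\qquad \lambda,\phi\in\mathbb R^R.\tag{2.1}$$
Either the additive or the interactive part may be absent.

A *population configuration* is a triple $\theta=(\beta,\xi(\alpha),\eta(\gamma))$. Evaluating it at the sampled $\alpha_i$ and $\gamma_t$ gives a sample configuration, denoted by the same symbol. Let $\theta_0$ minimize $Q(\theta)=E\ell(D,\theta)$. The parameter of interest and its estimator are
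$$\tau_0=E\mu(D,\theta_0),\qquad \hat\tau=\bar E\,\mu(D_{it},\hat\theta_{it}),$$
for a known scalar function $\mu$. This covers linear combinations of $\beta_0$ and average partial effects.

### 2.2 The Score

Configurations carry the inner products $\langle u,v\rangle=\bar E[u_{it}'v_{it}]$ in the sample and $\langle u,v\rangle_P=E[u'v]$ in the population. The norms are $\|\cdot\|$ and $\|\cdot\|_P$. For an array of vectors $w=(w_\beta,w_\xi,w_\eta)$, define the configurations
$$\Pi w=\Big(\bar Ew_\beta,\ \big(\tfrac1T\textstyle\sum_tw_{\xi,it}\big)_i,\ \big(\tfrac1N\sum_iw_{\eta,it}\big)_t\Big),\qquad \Pi_Pw=\big(Ew_\beta,\ E[w_\xi|\alpha],\ E[w_\eta|\gamma]\big).$$
Thus $\langle\Pi w,u\rangle=\bar E[w'u]$.

Let $L(\alpha,\gamma,\vartheta)=E[\ell(D,\vartheta)|\alpha,\gamma]$ and $\psi=\nabla\ell(D,\theta_0)$. Derivatives are with respect to $\vartheta$, and are evaluated at $\theta_0$ unless indicated. The population first-order condition is
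$$\Pi_P\psi=0.\tag{2.2}$$
The usual theory assumes $E[\psi|\alpha,\gamma]=0$, which is much stronger. In a convex additive model, $\beta_0$ is the structural coefficient whenever the structural parameters satisfy (2.2). In general it is a pseudo-true value.

Define the Hessian operator $Hu=\Pi_P(\nabla^2L\,u)$. Let $d$ solve $Hd=r$, where $r=\Pi_P\nabla\mu$. The score for $\tau_0$ is
$$s_{it}=\mu(D_{it},\theta_{0,it})-\tau_0-\psi_{it}'d_{it}.\tag{2.3}$$

### 2.3 Variance Estimation

For a smooth loss, put $\hat Hu=\Pi(\nabla^2\ell(\hat\theta)u)$ and $\hat r=\Pi\nabla\mu(\hat\theta)$. Take any solution of the linear system $\hat H\hat d=\hat r$ and set
$$\hat s_{it}=\mu(D_{it},\hat\theta_{it})-\hat\tau-\nabla\ell(D_{it},\hat\theta_{it})'\hat d_{it}.$$
No normalization of the effects is needed.

For the coefficients of an additive index model, the scores are the elements of $-(\bar E[\hat\varrho''\tilde X\tilde X'])^{-1}\tilde X_{it}\hat\varrho'_{it}$. Here $\tilde X$ is the residual from a $\hat\varrho''$-weighted regression of $X$ on the dummies. With interactive effects, the $(\lambda,\phi)$ block of the Hessian contains the term $\hat\varrho'_{it}I_R$. It is negligible under correct specification but must be kept here.

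Let $k_{tu}=\max\{0,1-|t-u|/(M+1)\}$ for an integer $M$. For an array $x$ with row means $\bar x_{i\cdot}$ and column means $\bar x_{\cdot t}$, define
$$V_1(x)=\frac1{N^2}\sum_i\bar x_{i\cdot}^2,\qquad V_2(x)=\frac1{T^2}\sum_{t,u}k_{tu}\bar x_{\cdot t}\bar x_{\cdot u},\qquad V_3(x)=\frac1{(NT)^2}\sum_{i,t,u}k_{tu}x_{it}x_{iu}.$$
Our variance estimator is the CHS formula, in the form given by Chen and Vogelsang (2024):
$$\hat\sigma^2=\max\{0,\ V_1(\hat s)+V_2(\hat s)-V_3(\hat s)\}.$$
We pair it with the split-panel jackknife of Dhaene and Jochmans (2015) and Fernández-Val and Weidner (2016),
$$\tilde\tau=3\hat\tau-\bar\tau_{\rm firm}-\bar\tau_{\rm time}.$$
Here $\bar\tau_{\rm firm}$ averages the estimates from two halves of the firms, and $\bar\tau_{\rm time}$ averages those from the first and second halves of the periods. Halves are weighted by their sizes.

## 3 Econometric Theory

Limits are taken as $n\to\infty$. The function $f$ and the latent distributions may change with $(N,T)$. The functions $\ell$ and $\mu$, the parameter sets, and all constants and moduli in the assumptions are fixed. The conclusions are therefore uniform over data generating processes. The letters $c,C$ denote positive constants, and bounds on conditional expectations hold for all values of the conditioning variables.

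The effects are identified only up to normalization. Let $\mathcal G$ be a closed, possibly trivial, group of invertible affine maps $g(\beta,\xi,\eta)=(\beta,g_1\xi,g_2\eta)$ that leave $\ell$ and $\mu$ unchanged. Examples are $(\xi^a+x,\eta^a-x)$ and $(A\lambda,A'^{-1}\phi)$. Let the affine vector fields $Z_1,\dots,Z_J$ be a basis of its Lie algebra, and put $z_j=Z_j\theta_0$. Fix a compact $\mathcal G_0\subset\mathcal G$ containing the identity, and a product $\Theta^+$ of three closed balls whose interior contains $\mathcal G_0\Theta$.

### 3.1 Asymptotic Normality

**Assumption 1.** Equation (1.1) holds with $f$ measurable and latent variables in standard Borel spaces. The three latent sequences are independent of each other. The $\alpha_i$ are i.i.d., as are the $\varepsilon_{it}$. The process $\gamma_t$ is strictly stationary, with $\beta$-mixing coefficients $\beta_\gamma(j)\le Cj^{-2-c}$.

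**Assumption 2.**

(i) On $\Theta^+$, $\ell(D,\cdot)$ is Lipschitz with constant $F(D)\ge1$, where $E[F^8|\alpha,\gamma]\le C$.

(ii) On $\Theta^+$, $L$, $\mu$ and their derivatives up to order three are bounded by $C$.

(iii) On the ball of radius $\rho$ around $\theta_0(\alpha,\gamma)$, the map $\vartheta\mapsto\ell(D,\vartheta)-\psi'\vartheta$ has a Lipschitz constant $F_\rho$ with $EF_\rho^2\le\omega(\rho)^2$, where $\omega(\rho)\to0$ as $\rho\to0$.

**Assumption 3.** The values of $\theta_0$ are at distance at least $c$ from the complement of $\Theta$. In addition:

(i) For each $\delta>0$ there is $c_\delta>0$ such that $Q(\theta)\ge Q(\theta_0)+c_\delta$ for all population configurations in $\Theta$ with $\min_{g\in\mathcal G_0}\|g\theta-\theta_0\|_P\ge\delta$. Here $\xi$ and $\eta$ may each also depend on their own independent uniform variable.

(ii) On $\Theta^+$, $E[L(\alpha,\gamma,\beta_0,\xi,\eta_0(\gamma))-L(\alpha,\gamma,\theta_0)\mid\alpha]\ge c|\xi-\xi_0(\alpha)|^2$. The same holds with the roles of $(\xi,\alpha)$ and $(\eta,\gamma)$ exchanged.

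(iii) $\langle u,Hu\rangle_P+\sum_j\langle u,z_j\rangle_P^2\ge c\|u\|_P^2$ for all $u$, and the Gram matrix of the $z_j$ is at least $cI$.

Assumption 1 is the sampling scheme of CHS. Assumption 2 permits kinks in the loss and requires no smoothness in the latent variables. Assumption 3 concerns only the population. It asks for a minimum that is well separated and nondegenerate, up to normalization.

Let $a_i=E[s_{it}|\alpha_i]$, $b_t=E[s_{it}|\gamma_t]$, $\Sigma_a=Ea_i^2$, $\Sigma_b=\sum_{j\in\mathbb Z}E[b_tb_{t+j}]$ and $\sigma^2=\operatorname{var}(\bar Es)$.

**Theorem 1.** *Under Assumptions 1–3, with no restriction on $N/T$, there are $\hat g\in\mathcal G$ such that $\|\hat g\hat\theta-\theta_0\|=O_p(n^{-1/2})$. Moreover,*
$$\hat\tau-\tau_0=\bar Es+o_p(n^{-1/2}).$$
*If also $n\sigma^2\ge c$, then*
$$\frac{\hat\tau-\tau_0}{\sqrt{\Sigma_a/N+\Sigma_b/T}}\xrightarrow{d}N(0,1).$$

See Appendix A for the proof. The condition $n\sigma^2\ge c$ holds eventually if $\Sigma_a$ and $\Sigma_b$ are bounded away from zero. It is enough that this be true of the one belonging to the shorter dimension. The theorem allows $N$ to grow faster than any exponential of $T$, in which case some fitted firm effects may remain far from their targets.

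### 3.2 Inference for Panels of Any Shape

Fix $K\ge2$. Divide the firms into $K$ groups and the periods into $K$ consecutive blocks, as evenly as possible and without reference to the data. Let $\hat\tau_{(j)}$ be the estimate from group $j$ in block $j$, and let $\bar\tau$ be the mean of these $K$ estimates.

**Theorem 2.** *Under Assumptions 1–3 and $n\sigma^2\ge c$,*
$$\frac{\hat\tau-\tau_0}{\sqrt{\sum_j(\hat\tau_{(j)}-\bar\tau)^2/(K(K-1))}}\xrightarrow{d}t_{K-1}.$$

See Appendix B for the proof. The studentization is that of Ibragimov and Müller (2010), applied to subpanels that share neither firms nor periods. The numerator uses the full sample.

### 3.3 Inference That Adapts to the Rate

Theorem 1 gives no limit distribution when the effects absorb all, or nearly all, of the dependence. The distance from that case is measured by
$$\kappa^2=E\big|E[\psi|\alpha,\gamma]\big|^2+\operatorname{var}\big(E[\mu(D,\theta_0)|\alpha,\gamma]\big).$$
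For a coefficient in a correctly specified model, $\kappa=0$.

**Assumption 4.** On $\Theta^+$, the derivatives of $\ell$ of orders one to four exist and are bounded by $F$. Also $c\le N/T\le C$.

**Theorem 3.** *Under Assumptions 1–4, $\hat\tau-\tau_0$ and $\tilde\tau-\tau_0$ both equal $\bar Es+O_p(1/n)$. If also $\kappa\to0$, then*
$$\hat\tau-\tau_0=\bar Es+\frac{B_1}T+\frac{B_2}N+o_p(1/n),\qquad \tilde\tau-\tau_0=\bar Es+o_p(1/n),$$
*where $B_1$ and $B_2$ are bounded and depend only on the data generating process.*

**Assumption 5.**

(i) $Es^2\ge c$, and $|a_i|+|b_t|\le C\sqrt n\,\sigma$ almost surely.

(ii) $\min\{\kappa,\ 1/(n\sigma)\}\to0$.

(iii) $M\to\infty$ and $M/\sqrt n\to0$.

The bound in (i) prevents a vanishing projection from being concentrated on rare events or cancelling over time. Both this bound and (ii) hold automatically if $\kappa=0$ or $n\sigma^2\ge c$. Part (ii) excludes the case in which the effects fail to absorb the dependence and yet both projections of the score vanish. Limits in that case can be non-Gaussian even for a sample mean (Menzel, 2021).

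**Theorem 4.** *Under Assumptions 1–5, with probability approaching one, $\hat d$ exists and $\hat s$ does not depend on the solution chosen. Moreover,*
$$\frac{\hat\sigma^2}{\sigma^2}\xrightarrow{p}1\qquad\text{and}\qquad\frac{\tilde\tau-\tau_0}{\hat\sigma}\xrightarrow{d}N(0,1).$$
*If $n\sigma\to\infty$, then $\hat\tau$ may replace $\tilde\tau$. If Assumption 5(ii) is dropped, the normal interval centered at $\tilde\tau$ with standard error $\max\{\hat\sigma,(\log n)/n\}$ still has asymptotic coverage at least its nominal level.*

See Appendices C and D for the proofs. Theorem 4 also shows the cost of not clustering. Whenever $n\sigma\to\infty$, an interval around $\hat\tau$ or $\tilde\tau$ of the conventional length $O_p((NT)^{-1/2})$ has coverage tending to zero.

## 4 Index Models

### 4.1 Interactive Effects Do Not Replace Clustering

Consider a linear factor model with a heterogeneous slope:
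$$Y_{it}=\{\beta_0+\varsigma(u_i+w_t)\}X_{it}+\lambda_{0i}'\phi_{0t}+U_{it}.$$
Here $(u_i,\lambda_{0i})$ and $(w_t,\phi_{0t})$ are bounded functions of $\alpha_i$ and $\gamma_t$, with $Eu_i=Ew_t=0$ and $Eu_i^2>0$. The factors and loadings have nonsingular second moments. The variables $X_{it}$ and $U_{it}$ are independent components of $\varepsilon_{it}$, with $X_{it}$ a fair random sign and $U_{it}$ standard normal.

Estimate $\beta_0$ by least squares with the correct number of factors. The regression error $\varsigma(u_i+w_t)X_{it}+U_{it}$ is uncorrelated across all pairs of observations, so there is nothing for additional factors to absorb. Nevertheless $d=(1,0,0)$ and
$$s_{it}=\varsigma(u_i+w_t)+X_{it}U_{it},\qquad\sigma^2\asymp\varsigma^2/n+1/n^2\quad\text{when }N\asymp T.$$
Conventional intervals therefore have limiting coverage zero as soon as $\varsigma\sqrt n\to\infty$.

In contrast, Theorem 4 applies along *every* sequence $\varsigma\in[0,1]$. Assumption 3 follows from Theorem 5 below, with $m=0$. Assumption 5(i)–(ii) holds because $|a_i|+|b_t|\le C\varsigma$ and $\min\{\kappa,1/(n\sigma)\}\le Cn^{-1/4}$.

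### 4.2 Primitive Conditions

In model (2.1), let $\bar\varrho(z)=E[\varrho(Y,z)-\varrho(Y,0)|X,\alpha,\gamma]$ and
$$m(\alpha,\gamma)=E[\bar\varrho'(X'\beta_0+\pi_0)|\alpha,\gamma].$$
Write $\|m\|_{op}$ for the largest singular value of the kernel $m$, and $\nu_R$ for the $R$th singular value of the kernel $\lambda_0(\alpha)'\phi_0(\gamma)$.

**Theorem 5.** *Suppose that $X$ is bounded, that Assumption 2 holds, and that:*

*(i) On each bounded interval, $\bar\varrho''$ is bounded away from zero. It is at least $c_1$ on an interval containing all index values allowed by $\Theta$.*

*(ii) $E(X'x+\pi-\pi_0)^2\ge c_2\{|x|^2+E(\pi-\pi_0)^2\}$ for all $x\in\mathbb R^k$ and all population configurations.*

*(iii) $\theta_0$ is interior as in Assumption 3 and satisfies (2.2). Also $E\lambda_0\lambda_0'\ge cI$ and $E\phi_0\phi_0'\ge cI$. If additive effects are present, $\lambda_0,\phi_0,\eta_0^a$ are normalized to have mean zero.*

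*(iv) Either $R=0$, or $\|m\|_{op}\le(1-c)c_1c_2\nu_R$.*

*Then Assumption 3 holds for suitable $\mathcal G$ and $\mathcal G_0$.*

See Appendix E for the proof. Condition (ii) is non-collinearity. It holds if $E\operatorname{var}(X|\alpha,\gamma)\ge cI$. When $R=0$, it is enough that the doubly demeaned regressor have variance at least $cI$. With additive effects the theorem places no limit on the degree of misspecification. With interactive effects, omitted factors may be strong and infinitely many, provided they are dominated by the fitted ones in the sense of (iv).

With bounded $X$, the conditions on the loss in Assumptions 2 and 4 and in (i) hold for logit and probit. They hold for least squares and Poisson if $E[Y^8|X,\alpha,\gamma]\le C$.

For quantile regression, use the loss $\varrho(Y,z)-\varrho(Y,0)$. Suppose that the density of $Y$ given $(X,\alpha,\gamma)$ is bounded, has a bounded derivative, and is bounded away from zero on bounded intervals. Then (i) holds, and so does Assumption 2, with $F_\rho=C\rho+C\,1\{|Y-X'\beta_0-\pi_0|\le C\rho\}$. Theorems 1 and 2 thus cover unsmoothed quantile regression with additive or interactive effects.

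## 5 Summary and Discussion

Under two-way dependence, a fixed-effect estimator behaves to first order like the average of the score (2.3). The incidental parameter bias matters only when the clustering in that score is very weak. For smooth losses, one interval is valid across both situations.

The results have limits. The $\varepsilon_{it}$ are independent, as in CHS, so lagged dependent variables are not covered. Assumption 3 excludes weak or redundant factors and discrete group memberships. We analyze a global minimizer and do not address its computation. The adaptive result needs a smooth loss and comparable $N$ and $T$, and in the case excluded by Assumption 5(ii) it gives only a conservative interval. Finite-sample performance is not examined here.

## Appendix

Let $\mathcal F$ be generated by all the $\alpha_i$ and $\gamma_t$. For $w_{it}=w(\alpha_i,\gamma_t,\varepsilon_{it})$, write $w^c=E[w|\mathcal F]$ and $w^\circ=w-w^c$. The components of a configuration $u$ are $u_\beta,u_i,u_t$, and $\|u\|_\infty=\max_{i,t}|u_{it}|$. We obtain $u^\rho$ from $u$ by setting to zero every $u_i$ and $u_t$ of length greater than $\rho$. Put $G=\Pi\psi$ and $\beta_\gamma(0)=1$. "W.p.a.1" means with probability approaching one.

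Define
$$W=H+\sum_jz_j\langle z_j,\cdot\rangle_P=\mathcal A+\mathcal K,$$
where $\mathcal A$ multiplies the three blocks of a configuration by $I$, $A_\xi(\alpha)=E[L_{\xi\xi}|\alpha]$ and $A_\eta(\gamma)=E[L_{\eta\eta}|\gamma]$. Assumptions 2(ii) and 3(ii) give $cI\le\mathcal A\le CI$.

View a configuration as a function on the disjoint union of a point, the $\alpha$-space and the $\gamma$-space, each of mass one. Then $\mathcal K$ is an integral operator with a bounded symmetric kernel. The kernel consists of the blocks $EL_{\beta\beta}-I$, $E[L_{\beta\xi}|\alpha]$, $E[L_{\beta\eta}|\gamma]$, $L_{\xi\eta}$ and their transposes, plus $\sum_jz_j(\cdot)z_j(\cdot)'$. Let $\mathcal K_n$ integrate the same kernel against the empirical distributions, and put $W_n=\mathcal A+\mathcal K_n$. Note that $\|\mathcal K_nu\|_\infty\le C\|u\|$.

The lemmas cited below are in Appendix F.

### A Proof of Theorem 1

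Take $\tilde\theta=\hat g\hat\theta$ and $\Delta=\tilde\theta-\theta_0$ from Lemma 3. By Lemma 4, $W_n\ge cI$ w.p.a.1. Put $v=-W_n^{-1}G$. Equation (2.2) and Lemma 1(a) give $\bar E|G|^4=O_p(n^{-2})$, so $\|v\|=O_p(n^{-1/2})$. Since $v=-\mathcal A^{-1}(G+\mathcal K_nv)$, we also have $\bar E|v|^4=O_p(n^{-2})$. We show that
$$\|\Delta-v\|=o_p(n^{-1/2}).\tag{A.1}$$

Define
$$\mathcal Q(u)=\langle G,u\rangle+\tfrac12\langle u,W_nu\rangle=\mathcal Q(v)+\tfrac12\langle u-v,W_n(u-v)\rangle.$$
Fix a small $\rho>0$. W.p.a.1, both $v^\rho$ and $\Delta^\rho$ have sup norm at most $2\rho$, and $\theta_0+v^\rho$ lies in $\Theta$. Also $\|v-v^\rho\|^2\le C\rho^{-2}\bar E|v|^4=o_p(1/n)$. Since $\hat Q(\tilde\theta)=\hat Q(\hat\theta)\le\hat Q(\theta_0+v^\rho)$, Lemma 6 gives
$$\hat Q(\tilde\theta)-\hat Q(\theta_0)\le\mathcal Q(v)+\zeta_\rho(\|v\|^2+1/n)+o_p(1/n).$$

For a lower bound, note that $\bar E|\Delta-\Delta^\rho|\le C\|\Delta\|^2/\rho$. With Lemma 3, this gives $\langle\Delta^\rho,z_j\rangle^2=o_p(1)\|\Delta\|^2$. Lemmas 5 and 6 then yield
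$$\hat Q(\tilde\theta)-\hat Q(\theta_0)\ge\mathcal Q(v)+c\|\Delta^\rho-v\|^2+c\|\Delta-\Delta^\rho\|^2-(\zeta_\rho+o_p(1))(\|\Delta\|^2+1/n).$$
Combining the two bounds,
$$\|\Delta-v\|^2\le C(\zeta_\rho+o_p(1))(\|\Delta-v\|^2+\|v\|^2+1/n),$$
with $C$ independent of $\rho$. Since $\limsup_nE\zeta_\rho\to0$ as $\rho\to0$, (A.1) follows. In particular $\|\Delta\|=O_p(n^{-1/2})$.

By invariance and Taylor's theorem,
$$\hat\tau=\bar E\mu(\theta_0)+\langle\Pi\nabla\mu,\Delta\rangle+O_p(1/n).$$
Lemmas 1(a) and 4 give $\|\Pi\nabla\mu-W_nd\|=O_p(n^{-1/2})$. Hence the middle term is $\langle W_nd,v\rangle+o_p(n^{-1/2})$, and $\langle W_nd,v\rangle=-\bar E[\psi'd]$. This proves the expansion.

If $n\sigma^2\ge c$, Lemma 7 applies because $a$ and $b$ are bounded. The variance formula in that lemma and Lemma 1(b) give $\sigma^2=\Sigma_a/N+\Sigma_b/T+o(1/n)$. ∎

### B Proof of Theorem 2

Each subpanel satisfies Assumptions 1–3, with the same $\theta_0$ and $s$. Let $\bar a_{(j)}$ and $\bar b_{(j)}$ be the means over group $j$ and block $j$. Theorem 1 and (F.2) give
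$$\hat\tau_{(j)}-\tau_0=\bar a_{(j)}+\bar b_{(j)}+o_p(\sigma),\qquad\hat\tau-\tau_0=\frac1K\sum_j(\bar a_{(j)}+\bar b_{(j)})+o_p(\sigma).$$
Each $\bar a_{(j)}+\bar b_{(j)}$ has variance $K\sigma^2(1+o(1))$ and is asymptotically normal by Lemma 7. Deleting the first $\lceil T^{1/4}\rceil$ terms of each block changes these variables by $o_p(\sigma)$. After the deletion, their joint law is within $o(1)$ of the product of their marginals in total variation. The normalized vector therefore converges to $K$ independent standard normals, and the continuous mapping theorem finishes the proof. ∎

### C Proof of Theorem 3

**Step 1: the first-order conditions hold.** Since $N\asymp T$, we have $\|\Delta-v\|_\infty\le C\sqrt n\|\Delta-v\|$ and $\|v\|_\infty^4\le Cn\bar E|v|^4$. By (A.1), $\|\Delta\|_\infty=o_p(1)$. W.p.a.1, $\tilde\theta$ is therefore an interior minimizer, and
$$\Pi\nabla\ell(\tilde\theta)=0.\tag{C.1}$$
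By Lemma 1(a) and a union bound, w.p.a.1 all row and column means of $F^2$ are at most $C$. On this event, for all configurations $u$ and $\tilde u$,
$$\bar E\big[F^2|u||\tilde u|\big]\le C\|u\|\|\tilde u\|.\tag{C.2}$$

**Step 2: expansion.** Define $s_{it}(\vartheta)=\mu(D_{it},\vartheta)-\tau_0-\nabla\ell(D_{it},\vartheta)'d_{it}$ and $\chi=\nabla s(\theta_0)$. Then $\Pi_P\chi=r-Hd=0$, so $\bar E|\Pi\chi|^4=O_p(n^{-2})$. By (C.1), $\hat\tau-\tau_0=\bar Es(\tilde\theta)$. Taylor's theorem and (C.2) give
$$\hat\tau-\tau_0=\bar Es+\langle\Pi\chi,\Delta\rangle+\tfrac12\bar E[\Delta'\nabla^2s\,\Delta]+O_p(\|\Delta\|_\infty\|\Delta\|^2).\tag{C.3}$$
The two middle terms are $O_p(1/n)$, and the last is $o_p(1/n)$.

**Step 3: the effects when $\kappa\to0$.** Put $v^*=-\mathcal A^{-1}\Pi\psi^\circ$. The $\psi^\circ_{it}$ are independent and centered given $\mathcal F$. Hence, for bounded $\mathcal F$-measurable weights $x_i$ and $x_t$,
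$$E|v_\beta^*|^2+E\Big|\frac1N\sum_ix_i'v_i^*\Big|^2+E\Big|\frac1T\sum_tx_t'v_t^*\Big|^2\le\frac C{NT}.\tag{C.4}$$
Thus $\|\mathcal K_nv^*\|=O_p(1/n)$. Since $\Pi_P\psi^c=0$ and $E|\psi^c|^2\to0$, Lemma 1(b) and independence across firms give $E\|\Pi\psi^c\|^2=o(1/n)$. Now $W_n(v^*-v)=\Pi\psi^c+\mathcal K_nv^*$. With (A.1), this gives
$$\|\Delta-v^*\|=o_p(n^{-1/2}).\tag{C.5}$$

**Step 4: the bias when $\kappa\to0$.** By (C.2) and (C.5), replacing $\Delta$ by $v^*$ in (C.3) costs $o_p(1/n)$. Terms containing $v^*_\beta$ are $o_p(1/n)$. So is the cross term $\bar E[v_i^{*\prime}\nabla^2_{\xi\eta}s\,v_t^*]$: apply (C.4) to the conditional mean of $\nabla^2_{\xi\eta}s$, and Lemma 1(c) to the rest.

The row means of $\nabla^2_{\xi\xi}s$ differ from $S(\alpha_i)=E[\nabla^2_{\xi\xi}s|\alpha_i]$ by $o_p(1)$ uniformly in $i$. Up to $o_p(1/n)$, the firm terms in (C.3) therefore equal $N^{-1}\sum_iy_i$, where
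$$y_i=(\Pi\chi)_i'v_i^*+\tfrac12v_i^{*\prime}S(\alpha_i)v_i^*.$$
Given $\mathcal F$ the $y_i$ are independent, and $Ey_i^2\le CT^{-2}$. Their average is thus within $O_p(n^{-3/2})$ of its conditional mean. Products involving two different dates have conditional mean zero. That conditional mean is therefore $T^{-1}\bar EJ^c$, where
$$J=-\chi_\xi'A_\xi^{-1}\psi_\xi^\circ+\tfrac12\psi_\xi^{\circ\prime}A_\xi^{-1}SA_\xi^{-1}\psi_\xi^\circ.$$
Since $J^c$ is bounded, this is $B_1/T+o_p(1/n)$ with $B_1=EJ$. The time terms give $B_2/N+o_p(1/n)$ by the same conditional argument.

**Step 5: the jackknife.** These expansions hold for each half panel, with the same $s$, $B_1$ and $B_2$. The linear terms of $\bar\tau_{\rm firm}$ and $\bar\tau_{\rm time}$ both equal $\bar Es$. When $\kappa\to0$, their biases are $B_1/T+2B_2/N$ and $2B_1/T+B_2/N$. The claims for $\tilde\tau$ follow. ∎

### D Proof of Theorem 4

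By passing to subsequences, we may assume that either $n\sigma\to\infty$ or $\kappa\to0$. In both cases $\sigma\ge c/n$ eventually. In the second case this follows from $\sigma^2\ge E(s^\circ)^2/(NT)$ and $E(s^\circ)^2\ge Es^2-C\kappa^2$.

Theorem 3 and Lemma 7 give $(\tilde\tau-\tau_0)/\sigma\to_dN(0,1)$, and the same for $\hat\tau$ if $n\sigma\to\infty$. They also give $\hat\tau-\tau_0=O_p(\sigma)$. The matrix $(k_{tu})$ is positive semidefinite, so each $\sqrt{V_j}$ is a seminorm. By Lemma 8, it suffices to show that
$$V_j(\hat s-s)=o_p(\sigma^2),\qquad j=1,2,3.\tag{D.1}$$

**Step 1: the sample Hessian.** By the chain rule, the set of possible $\hat s$ is the same at $\hat\theta$ and at $\tilde\theta$. We compute everything at $\tilde\theta$. Put $\hat z_j=Z_j\tilde\theta$ and $\hat W=\hat H+\sum_j\hat z_j\langle\hat z_j,\cdot\rangle$.

We have $\|\hat W-W_n\|_{op}=o_p(1)$. Indeed, replacing $\tilde\theta$ by $\theta_0$ costs $O_p(\|\Delta\|_\infty)$ by (C.2). The firm and time diagonal blocks converge uniformly, by Lemma 1(a) and a union bound. The blocks involving $\beta$ converge by Lemma 1(a), and the firm–time block by Lemma 1(c).

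Invariance gives $\nabla\ell(\tilde\theta_{it})'\hat z_{j,it}=0$ and $\langle\hat r,\hat z_j\rangle=0$. With (C.1), the argument of Lemma 4 gives $\hat H\hat z_j=0$, and shows that $\hat d=\hat W^{-1}\hat r$ solves $\hat H\hat d=\hat r$. Since $\hat W$ is invertible, the null space of $\hat H$ has dimension at most that of $\mathcal G$, so it is spanned by the $\hat z_j$. All solutions therefore give the same $\hat s$.

**Step 2: fourth moments.** Let $\delta=\hat d-d$. Then $\hat H\delta=\Pi\nabla s(\tilde\theta)$, which has norm $O_p(n^{-1/2})$. Also $\langle\hat z_j,\hat d\rangle=0$, and $\langle\hat z_j,d\rangle=O_p(n^{-1/2})$ because $\langle z_j,d\rangle_P=0$. Hence $\|\delta\|=O_p(n^{-1/2})$.

Consider the $i$th blocks of (C.1) and of the equation for $\delta$. The coefficients on $\Delta_i$ and $\delta_i$ equal $A_\xi(\alpha_i)+o_p(1)$ uniformly in $i$. So w.p.a.1, for all $i$,
$$|\Delta_i|\le C(|G_i|+\|\Delta\|),\qquad|\delta_i|\le C(|(\Pi\chi)_i|+|\Delta_i|+\|\Delta\|+\|\delta\|).$$
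The same holds for periods. Therefore
$$\bar E|\Delta|^4+\bar E|\delta|^4=O_p(n^{-2}).\tag{D.2}$$

**Step 3: reduction to two terms.** The matrix $(k_{tu})$ has norm at most $M+1$. Hence $V_3(x)\le(M+1)\bar Ex^2/(NT)$. By (C.2), $\bar E(\hat s-s)^2=O_p(1/n)$, which proves (D.1) for $j=3$.

For the same reason, row means with mean square $O_p(n^{-3/2})$ contribute $o_p(n^{-2})$ to $V_1$. Column means of that size contribute $O_p(Mn^{-5/2})=o_p(n^{-2})$ to $V_2$. Call such terms *negligible*. Expand
$$\hat s-s=-(\hat\tau-\tau_0)+\chi'\Delta-\psi'\delta+{\rm rem},\qquad|{\rm rem}|\le CF(|\Delta|^2+|\delta|^2).$$
The constant contributes $O_p(M\sigma^2/n)$. The remainder is negligible by Cauchy–Schwarz and (D.2). It remains to treat $w'u$ for $(w,u)=(\chi,\Delta)$ and $(w,u)=(\psi,\delta)$. In both cases $\Pi_Pw=0$.

**Step 4: the two terms.** The array $w^{\circ\prime}u$ is negligible. In its row means, the $\beta$ and $\xi$ terms have mean square $O_p(n^{-2})$ by Lemma 1(a) and (D.2). The $\eta$ term has mean square $O_p(n^{-3/2})$ by Lemma 1(c). Column means are symmetric.

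For $w^{c\prime}u$, the $\xi$ term of the row means and the $\eta$ term of the column means are negligible by Lemma 1(a) and (D.2). What is left is
$$x_i(u)=\frac1T\sum_t(w^{c\prime}_{\beta,it}u_\beta+w^{c\prime}_{\eta,it}u_t),\qquad y_t(u)=\frac1N\sum_i(w^{c\prime}_{\beta,it}u_\beta+w^{c\prime}_{\xi,it}u_i).$$
We claim that, simultaneously for all $u$,
$$V_1(x(u))+V_2(y(u))\le\Lambda\|u\|^2/n,\tag{D.3}$$
where $\Lambda=O_p(1)$, and $\Lambda=o_p(1)$ if $E|w^c|^2\to0$.

For $x$, Cauchy–Schwarz gives the bound $\bar E|w^c|^2\|u\|^2/N$. For $y$, put $\tilde w=w^c-E[w|\alpha]$. Since $E[w_\xi|\alpha]=0$, replacing $w^c$ by $\tilde w$ changes $y_t$ by the constant $N^{-1}\sum_iE[w_\beta|\alpha_i]'u_\beta$. This contributes $O_p(M/n^2)\|u\|^2$. For the rest, the triangle and Cauchy–Schwarz inequalities give the bound
$$\|u\|^2\,\frac1{NT^2}\sum_{i,t,t'}k_{tt'}\tilde w_{it}'\tilde w_{it'}.$$
Lemma 1(b) now proves (D.3).

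If $n\sigma\to\infty$, (D.3) gives $O_p(n^{-2})=o_p(\sigma^2)$ for both pairs. If $\kappa\to0$, it gives $o_p(n^{-2})$ for $(\psi,\delta)$ and, by (C.5), for $(\chi,\Delta-v^*)$. Finally, $x(v^*)$ and $y(v^*)$ are negligible by (C.4). This proves (D.1).

**Step 5: dropping Assumption 5(ii).** Along subsequences with $n\sigma\to\infty$, the result just proved applies. Along those with $n\sigma$ bounded, Theorem 3 gives $\tilde\tau-\tau_0=O_p(1/n)$, so the coverage of the enlarged interval tends to one. ∎

### E Proof of Theorem 5

We treat the model with both parts. For the other cases, delete the absent terms and, without additive effects, the centering. Write $\pi=(\xi^a,1,\lambda')(1,\eta^a,\phi')'$. Let $\mathcal G$ consist of the pairs $(A,A'^{-1})$ that act on these two vectors and preserve the coordinates equal to one. This is a closed group. Its directions at $\theta_0$, in the order $(\xi^a,\eta^a,\lambda,\phi)$, are
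$$(x_0-x_2'\lambda_0,\ -x_0-x_1'\phi_0,\ x_1+S\lambda_0,\ x_2-S'\phi_0),\tag{E.1}$$
for $x_0\in\mathbb R$, $x_1,x_2\in\mathbb R^R$ and $S\in\mathbb R^{R\times R}$. By (iii), their Gram matrix is bounded below.

**Growth.** Take $\theta$ in $\Theta$. An element of a fixed compact subset of $\mathcal G$ centers $\lambda$, $\phi$ and $\eta^a$. After centering, put $\Gamma=\lambda'\phi-\lambda_0'\phi_0$. Then
$$\|\pi-\pi_0\|_P^2=\|\xi^a-\xi_0^a\|_P^2+\|\eta^a-\eta_0^a\|_P^2+\|\Gamma\|_P^2.$$
By (i), (ii) and (2.2),
$$Q(\theta)-Q(\theta_0)\ge E[m\Gamma]+\tfrac12c_1c_2\big(|\beta-\beta_0|^2+\|\pi-\pi_0\|_P^2\big).$$
Equation (2.2) also gives $E[m\phi_0|\alpha]=0$ and $E[m\lambda_0|\gamma]=0$. Suppose $m\ne0$ and $R\ge1$. By the Eckart–Young theorem, $\lambda_0'\phi_0$ is a best rank-$R$ approximation to $\lambda_0'\phi_0-\nu_Rm/\|m\|_{op}$. Comparing it with $\lambda'\phi$ yields $E[m\Gamma]\ge-\|m\|_{op}\|\Gamma\|_P^2/(2\nu_R)$. By (iv), in all cases,
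$$Q(\theta)-Q(\theta_0)\ge c\big(|\beta-\beta_0|^2+\|\pi-\pi_0\|_P^2\big).\tag{E.2}$$

**Assumption 3(i).** Let $\epsilon=\|\Gamma\|_P$, and define the bounded matrices
$$A=(E\phi_0\phi_0')^{-1}E[\phi_0\phi'],\qquad\tilde A=(E\lambda_0\lambda_0')^{-1}E[\lambda_0\lambda'].$$
Integrating $\Gamma$ against $\phi_0$, against $\lambda_0$, and against both gives
$$\|A\lambda-\lambda_0\|_P+\|\tilde A\phi-\phi_0\|_P+|\tilde AA'-I|\le C\epsilon.$$
For small $\epsilon$, therefore, $A'^{-1}=\tilde A+O(\epsilon)$ is bounded. Hence, for a fixed compact $\mathcal G_0$,
$$\min_{g\in\mathcal G_0}\|g\theta-\theta_0\|_P\le C(|\beta-\beta_0|+\|\pi-\pi_0\|_P).$$
For larger $\epsilon$ this holds because $\Theta$ is bounded. Now use (E.2).

**Assumption 3(ii).** By (i) and (2.2), the left side is at least a constant times
$$E[(\xi^a-\xi_0^a+(\lambda-\lambda_0)'\phi_0)^2|\alpha]\ge c|\xi-\xi_0|^2.$$
The time effects are symmetric.

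**Assumption 3(iii).** Apply (E.2) to $\theta_0+xu$ for bounded $u$, and let $x\to0$. This gives
$$\langle u,Hu\rangle_P\ge c(|u_\beta|^2+\|\dot\pi\|_P^2),\qquad\dot\pi=u_{\xi^a}+u_{\eta^a}+u_\lambda'\phi_0+\lambda_0'u_\phi.$$
The inequality extends to all $u$ by density. Adding a direction (E.1) to $u$ leaves $\dot\pi$ unchanged. We can choose it so that $u_\lambda,u_\phi,u_{\eta^a}$ have mean zero and $E[u_\phi\phi_0']=0$. The four terms of $\dot\pi$ are then orthogonal. Thus $\langle u,Hu\rangle_P$ is at least a constant times the squared distance from $u$ to the span of the $z_j$. With the Gram bound, this proves the claim. ∎

### F Technical Lemmas

Assumptions 1–3 are in force throughout.

#### F.1 Averages and Idiosyncratic Noise

**Lemma 1.** *Let $w_{it}=w(\alpha_i,\gamma_t,\varepsilon_{it})$ with $E[|w|^4|\alpha,\gamma]\le C$.*

*(a) The mean of $w_{it}-E[w|\alpha_i]$ over $l$ consecutive periods has fourth moment at most $Cl^{-2}$. The mean of $w_{it}-E[w|\gamma_t]$ over firms has fourth moment at most $CN^{-2}$. Hence $E\bar E|\Pi w-\Pi_Pw|^4\le Cn^{-2}$.*

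*(b) If $w=w^c$ and $E[w|\alpha]=0$, then $\sum_u|E[w_{it}'w_{iu}]|\le C\sum_{j\ge0}\min\{E|w|^2,\beta_\gamma(j)\}$. The right side is bounded, and tends to zero with $E|w|^2$.*

*(c) For scalar $w$, the matrix $(w^\circ_{it})/\sqrt{NT}$ has spectral norm $O_p(n^{-1/4})$.*

*(d) Fix $l$, and let $|h|\le1$. The average of $h(\alpha_{i_1},\dots,\alpha_{i_l},\gamma_{t_1},\dots,\gamma_{t_l})$ over all index tuples differs from the integral of $h$ under the product of the marginals by $o(1)$ in $L^2$, uniformly in $h$.*

*Proof.* For bounded functions of $\gamma_t$, covariances at lag $j$ are at most $C\beta_\gamma(j)$. Conditioning on $\alpha_i$ and also using Cauchy–Schwarz proves (b).

A fourth cumulant of such functions is at most $C\beta_\gamma(j)$, where $j$ is the largest gap between the ordered dates. This is because the cumulant would vanish if the two sides of the gap were independent. Over a window of length $l$,
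$$\sum|{\rm cum}|\le Cl\sum_{j\le l}(j+1)^2\beta_\gamma(j)=o(l^2).\tag{F.1}$$
Conditionally on $\alpha_i$, this proves the time bound in (a) for $w^c$. The bounds for $w^\circ$ and for means over firms concern conditionally independent centered variables. The $\beta$ block of $\Pi w-\Pi_Pw$ is an average of centered row means plus an i.i.d. average.

For (c), the expected sum of fourth powers of the singular values is at most $C(N^2T+NT^2)/(NT)^2$.

For (d), center $h$ and expand the square. All but an $o(1)$ fraction of the terms have distinct firms and dates at least $\sqrt T$ apart. For these, the joint law is within $2l\beta_\gamma(\lceil\sqrt T\rceil)$ of the product law in total variation. ∎

**Lemma 2.** *Let $U$ be an $\mathcal F$-measurable set of configurations containing $0$. Let $w_{it}(\cdot)$ be functions determined by $(\alpha_i,\gamma_t,\varepsilon_{it})$, with $w_{it}(0)=0$ and Lipschitz constants $\tilde F_{it}$ on $\{u_{it}:u\in U\}$. If $E\tilde F_{it}^2\le\omega^2$, then*
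$$E\sup_{u\in U,\|u\|\le\delta}\big|\bar E\,w^\circ_{it}(u_{it})\big|\le C\omega\delta n^{-1/2}.$$

*Proof.* We use the vector contraction inequality of Maurer (2016). It states that if $h_j(u)-h_j(\tilde u)\le|\Phi_j(u)-\Phi_j(\tilde u)|$ on a countable set, then
$$E\sup_u\sum_j\epsilon_jh_j(u)\le\sqrt2\,E\sup_u\sum_j\boldsymbol\epsilon_j'\Phi_j(u),$$
where the $\epsilon_j$ and the coordinates of the $\boldsymbol\epsilon_j$ are independent random signs.

By continuity we may take $U$ countable. Symmetrize conditionally on $\mathcal F$, and apply the inequality to $\pm w_{it}$ with $\Phi_{it}(u)=\tilde F_{it}u_{it}$. The expectation in the lemma is then at most $C\delta E\|\Pi(\tilde F\boldsymbol\epsilon)\|$. Finally, $E\|\Pi(\tilde F\boldsymbol\epsilon)\|^2\le C\omega^2/n$. ∎

#### F.2 From the Population to the Sample

**Lemma 3.** *There are $\hat g\in\mathcal G$ such that $\tilde\theta=\hat g\hat\theta$ and $\Delta=\tilde\theta-\theta_0$ satisfy $\|\Delta\|=o_p(1)$. Moreover, w.p.a.1, $\tilde\theta$ lies in $\Theta^+$ and $|\langle\Delta,z_j\rangle|\le C\|\Delta\|^2$ for all $j$.*

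*Proof.* Let $\bar Q(\theta)=\bar EL(\alpha_i,\gamma_t,\theta_{it})$. Lemmas 1 and 2 give $\bar Q(\hat\theta)\le Q(\theta_0)+o_p(1)$.

We claim that for each $\delta>0$, w.p.a.1, every sample configuration $\theta$ in $\Theta$ has a population counterpart $\theta^*$ in $\Theta$ with
$$|\bar Q(\theta)-Q(\theta^*)|\le\delta,\qquad\sup_{g\in\mathcal G_0}\big|\|g\theta-\theta_0\|^2-\|g\theta^*-\theta_0\|_P^2\big|\le\delta.$$

By Lipschitz continuity, it suffices to treat $\theta$ with values in a fixed finite product grid in $\Theta$. Then
$$\bar Q(\theta)=\sum_{x,y}\bar E\big[1\{\xi_i=x\}1\{\eta_t=y\}L(\alpha_i,\gamma_t,\beta,x,y)\big].$$
At each grid point, take the singular value decomposition of the bounded kernel $(\alpha,\gamma)\mapsto L$. Split it as $L_1+L_2$, where $L_1$ collects the singular values above $\delta_1$. There are at most $C/\delta_1^2$ of these, and their singular functions are bounded by $C/\delta_1$.

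The fourth powers of the singular values of $L_2$ sum to at most $C\delta_1^2$. For the matrix $(L_2(\alpha_i,\gamma_t))/\sqrt{NT}$, the corresponding sum is an average of the kind in Lemma 1(d), so it differs from the population sum by $o_p(1)$. W.p.a.1, therefore, $L_2$ contributes at most $C\sqrt{\delta_1}$ to each term of $\bar Q(\theta)$, uniformly in $\theta$. The same bound holds in the population.

Partition the $\alpha$-space into cells on which $\xi_0$ and all retained singular functions vary by at most $\delta_2$. The number of cells is bounded in terms of the grid, $\delta_1$ and $\delta_2$. Within each cell, use the auxiliary uniform variable to draw $\xi^*$ from the empirical distribution of the $\xi_i$ in that cell, choosing arbitrarily if the cell is empty. Construct $\eta^*$ in the same way, and put $\beta^*=\beta$.

Cell frequencies differ from cell probabilities by $o_p(1)$. So the sample and population laws of (cell, effect) differ by $o_p(1)$ in total variation, uniformly in $\theta$. The $L_1$ terms are finite sums of products of a firm average and a time average, and the squared distances are sums of such averages. They thus agree in sample and population up to $C_{\delta_1}\delta_2+o_p(1)$. Choosing $\delta_1$ and then $\delta_2$ small proves the claim.

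The claim and Assumption 3(i) give $g_0\in\mathcal G_0$ with $\|g_0\hat\theta-\theta_0\|=o_p(1)$. To fix the normalization, put $g_x=\exp(\sum_jx_jZ_j)$. The sample Gram matrix of the $z_j$ is bounded below w.p.a.1. Hence, on a small fixed closed ball of values of $x$,
$$\|g_xg_0\hat\theta-\theta_0\|\ge c|x|-o_p(1).$$
A minimizer $\hat x$ of the left side is therefore $o_p(1)$, and is interior w.p.a.1. Put $\hat g=g_{\hat x}g_0$. Then $\|\Delta\|=o_p(1)$, and $\tilde\theta$ lies in $\Theta^+$ w.p.a.1. The $g_x$ fill a neighborhood of the identity in $\mathcal G$, so $\langle Z_j\tilde\theta,\Delta\rangle=0$ for every $j$. Since $\|Z_j\tilde\theta-z_j\|\le C\|\Delta\|$, the proof is complete. ∎

**Lemma 4.** *The configuration $d=W^{-1}r$ is bounded, is orthogonal to the $z_j$, and solves $Hd=r$. Every solution gives the same $s$. Also $\|W_nd-r\|=O_p(n^{-1/2})$, and $W_n\ge cI$ w.p.a.1.*

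*Proof.* Boundedness follows from $d=\mathcal A^{-1}(r-\mathcal Kd)$. Invariance gives $\nabla L(\vartheta)'Z_j\vartheta=0$. Differentiating yields $\nabla^2L\,z_j+\dot Z_j'\nabla L=0$, where $\dot Z_j$ is the block-diagonal linear part of $Z_j$. Applying $\Pi_P$ and using (2.2) gives $Hz_j=0$.

Invariance of $\mu$ gives $\langle r,z_j\rangle_P=0$. Taking inner products of $Wd=r$ with the $z_j$ now shows that $\langle d,z_j\rangle_P=0$, so $Hd=r$. Other solutions differ by combinations of the $z_j$, and $\psi'z_j=0$. The blocks of $W_nd-r=(\mathcal K_n-\mathcal K)d$ are centered averages covered by Lemma 1(a).

For the last claim, let $\mathcal S=\mathcal A^{-1/2}\mathcal K\mathcal A^{-1/2}$, and let $\mathcal S_n$ be its sample version. Both have Hilbert–Schmidt norm at most some $C_1\ge1$. By Assumption 3(iii), $I+\mathcal S\ge c_0I$ for some $c_0\in(0,1)$. By the Weierstrass theorem there is a polynomial $\mathcal P$ with
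$$x^2\mathcal P(x)^2\ge1\ \text{ on }[-C_1,-1+c_0/2],\qquad|\mathcal P|\le1/(2C_1)\ \text{ on }[-1+c_0,C_1].$$
Then $\operatorname{tr}\mathcal S^2\mathcal P(\mathcal S)^2\le1/4$. For each $l\ge2$, Lemma 1(d) gives $\operatorname{tr}\mathcal S_n^l-\operatorname{tr}\mathcal S^l=o_p(1)$. So w.p.a.1 $\operatorname{tr}\mathcal S_n^2\mathcal P(\mathcal S_n)^2<1$, and $\mathcal S_n$ has no eigenvalue at or below $-1+c_0/2$. ∎

#### F.3 Quadratic Approximation

**Lemma 5.** *For each fixed $\rho>0$, with $c$ as in Assumption 3(ii),*
$$\hat Q(\tilde\theta)\ge\hat Q(\theta_0+\Delta^\rho)+\frac c2\|\Delta-\Delta^\rho\|^2-o_p(1/n).$$

*Proof.* Let
$$\mathcal M_i(\xi)=\frac1T\sum_t\{\ell(D_{it},\beta_0,\xi,\eta_{0t})-\ell(D_{it},\theta_{0,it})\}.$$
Choose $C_2\ge1+\sup E[F^2|\alpha]$. Call firm $i$ *regular* if
$$\frac1T\sum_tF_{it}^2\le C_2\qquad\text{and}\qquad\sup_\xi\big|\mathcal M_i(\xi)-E[\mathcal M_i(\xi)|\alpha_i]\big|\le c\rho^2/4,$$
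where the supremum is over the $\xi$-ball of $\Theta^+$. Under the first condition, both functions of $\xi$ are $\sqrt{C_2}$-Lipschitz. A finite grid and Lemma 1(a) therefore show that a firm is irregular with probability at most $C_\rho T^{-2}$.

Suppose that $|\Delta_i|>\rho$, and reset the effect of firm $i$ to $\xi_{0i}$. If the firm is regular, its average loss falls by at least
$$\mathcal M_i(\tilde\xi_i)-2\sqrt{C_2}\|\Delta\|\ge c|\Delta_i|^2-c\rho^2/4-2\sqrt{C_2}\|\Delta\|.$$
Since $\|\Delta\|=o_p(1)$, w.p.a.1 this is at least $(c/2)|\Delta_i|^2$ for all such firms at once.

If the firm is irregular, the fall is at least $(c/2)|\Delta_i|^2-C\bar F_{i\cdot}$. By Hölder's inequality,
$$E\big[\bar F_{i\cdot}1\{i\text{ irregular}\}\big]=O(T^{-3/2})=o(1/n).$$
Average over firms. Then reset the time effects in the same way, noting that the first reset did not increase $\|\Delta\|$. ∎

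**Lemma 6.** *For small $\rho$ and all $u$ with $\|u\|_\infty\le2\rho$,*
$$\Big|\hat Q(\theta_0+u)-\hat Q(\theta_0)-\langle G,u\rangle-\tfrac12\langle u,W_nu\rangle+\tfrac12\sum_j\langle u,z_j\rangle^2\Big|\le\zeta_\rho(\|u\|^2+1/n),$$
*where $\limsup_nE\zeta_\rho\le C(\rho+\omega(2\rho))$.*

*Proof.* Put $w_{it}(x)=\ell(D_{it},\theta_{0,it}+x)-\ell(D_{it},\theta_{0,it})-\psi_{it}'x$. Apply Lemma 2 with $\delta=2^jn^{-1/2}$ for $j\ge0$, and sum over the resulting shells. This gives
$$E\sup_u\frac{|\bar Ew^\circ_{it}(u_{it})|}{\|u\|^2+1/n}\le C\omega(2\rho)\sum_{j\ge0}2^{-j}.$$
By dominated convergence, $\psi^c=\nabla L$. Hence $\bar Ew^c_{it}(u_{it})=\frac12\bar E[u'\nabla^2L\,u]+O(\rho\|u\|^2)$.

It remains to compare $\bar E[u'\nabla^2L\,u]$ with $\langle u,W_nu\rangle-\sum_j\langle u,z_j\rangle^2$. The $\xi\eta$ terms coincide. By Lemma 1(a), the terms involving $\beta$ differ by at most $\|u\|^2$ times a variable of mean $O(n^{-1/2})$. The $\xi\xi$ terms differ by at most
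$$\rho\|u\|^2+\frac CN\#\Big\{i:\Big|\frac1T\sum_tL_{\xi\xi,it}-A_\xi(\alpha_i)\Big|>\rho\Big\}.$$
The last term has mean $O(T^{-2})=o(1/n)$. The $\eta\eta$ terms are handled in the same way. ∎

#### F.4 The Average Score and Its Variance

Following CHS, decompose
$$s=a+b+h+e,\qquad e=s^\circ,\qquad h=s^c-a-b.$$
The four arrays are mutually uncorrelated, and $h$ is uncorrelated across firms. Lemma 1(b) gives
$$\operatorname{var}(\bar Ee)=\frac{Ee^2}{NT},\qquad\operatorname{var}(\bar Eh)+\sum_{j=1}^3EV_j(h)\le\frac C{NT}\sum_{l\ge0}\min\{Eh^2,\beta_\gamma(l)\}.\tag{F.2}$$
Also $Eh^2\le C\kappa^2$.

**Lemma 7.** *Suppose that $|a|+|b|\le C\sqrt n\sigma$, that $NT\sigma^2\ge c$, and that either $NT\sigma^2\to\infty$ or $\kappa\to0$. Then*
$$\sigma^2=\frac{Ea^2}N+\operatorname{var}(\bar Eb)+\frac{Ee^2}{NT}+o(\sigma^2),\qquad\bar Es/\sigma\xrightarrow{d}N(0,1).$$

*Proof.* By (F.2), the contribution of $h$ is negligible, which gives the variance formula. We show that each other component of $\bar Es/\sigma$ has a characteristic function within $o(1)$ of that of a centered normal with the same variance.

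For $a$, this is Lyapunov's argument, since the summands are bounded by $C/\sqrt N$. For $e$, the same argument applies conditionally on $\mathcal F$. The conditional variance is $(Ee^2+o_p(1))/(NT\sigma^2)$, so the conditional characteristic function is asymptotically nonrandom.

For $b$, the summands are bounded by $C/\sqrt T$. Use blocks of length $\lceil T^{1/2}\rceil$ separated by gaps of length $\lceil T^{1/4}\rceil$. The gaps and the final incomplete block have total variance $o(1)$. The covariances between blocks also sum to $o(1)$. The blocks are independent up to total variation $O(T^{1/2}\beta_\gamma(\lceil T^{1/4}\rceil))=o(1)$. By Lemma 1(a), their fourth moments sum to $O(T^{-1/2})$. Lyapunov's argument applies again.

The $a$ and $b$ components are independent and $\mathcal F$-measurable, so the three approximations multiply. ∎

**Lemma 8.** *Under the conditions of Lemma 7, $N\asymp T$ and Assumption 5(iii), each $V_j(s)$ is $O_p(\sigma^2)$, and*
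$$V_1(s)+V_2(s)-V_3(s)=\sigma^2(1+o_p(1)).$$

*Proof.* By (F.2), $V_j(h)=o_p(\sigma^2)$ for each $j$.

*Firm component.* Chebyshev's inequality gives $V_1(a)=Ea^2/N+o_p(\sigma^2)$. Also $V_2(a)+V_3(a)=O_p(M\sigma^2/n)$.

*Time component.* Put $x_t=b_t/(\sqrt T\sigma)$, which is bounded. Then $V_2(b)/\sigma^2=T^{-1}\sum_{t,u}k_{tu}x_tx_u$. Its mean differs from $\operatorname{var}(\bar Eb)/\sigma^2$ by at most $C\sum_j\min\{1,j/M\}\beta_\gamma(j)=o(1)$. By (F.1), its variance is $o(1)+O(M/T)$. Also $V_1(b)=(\bar Eb)^2/N$ and $V_3(b)=V_2(b)/N$, both of which are $o_p(\sigma^2)$.

*Idiosyncratic component.* Each $V_j(e)$ is a quadratic form in conditionally independent centered variables. It has $O(n^3M)$ nonzero coefficients, each at most $(NT)^{-2}$, with equality on the diagonal. Its conditional mean is $(Ee^2+o_p(1))/(NT)$, and its conditional variance is $O(Mn^{-5})=o(\sigma^4)$.

*Cross terms.* By Cauchy–Schwarz, only the $(a,e)$ term in $V_1$ and the $(b,e)$ term in $V_2$ remain. Both are conditionally centered. Their conditional variances are $O(\sigma^2n^{-3})$ and $O(M^2\sigma^2n^{-3})$, which are $o(\sigma^4)$.

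Adding the terms and using Lemma 7 proves the result. ∎
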